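# Thresholding Bandits with Hidden Privacy Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

In locally private thresholding bandits, all users apply one known privacy level $\epsilon$, which multiplies the complexity $H$ of the problem by $\coth^2(\epsilon/2)$. We ask what replaces this factor when each user picks her own level and never discloses it. The levels may follow an arbitrary random process. The answer is given by the log-likelihood ratio with which reports of a *known* reward can be told apart from fair coins. Thresholding at confidence $\delta$ becomes possible when this evidence reaches order $H\log(1/\delta)$. We give one sampling rule for both the fixed budget and the fixed confidence setting. In the high privacy regime we prove lower bounds for every law of the levels, and they match the upper bounds once the levels are scaled by a constant. Our rule spends half of its pulls on an arm whose reward it already knows. A learner that never does so can be slower by an unbounded factor.

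## 1 Introduction

A thresholding bandit algorithm must find the arms whose mean rewards lie above a threshold $\tau$. Barbara, Lazzaro and Pike-Burke (2025) study this problem when each reward passes through the Bernoulli mechanism $PrivBern(\epsilon)$. The mechanism shrinks all gaps by the factor $c=\tanh(\epsilon/2)$. Their algorithms move the threshold to compensate, and their bounds depend on $H_\epsilon=H/c^2$.

Now suppose that the privacy level is a setting on each user's device. Users choose different values, the population changes over time, and the choice is itself sensitive. The learner then receives one bit from user $t$, shrunk by a factor $c_t$ that it never sees. *What replaces $H_\epsilon$?*

Two natural guesses are that $n$ users are worth $\sum_t c_t^2$ non-private pulls, or that they are worth $(\sum_tc_t)^2/n$. Neither is right in general. What matters is how well the levels can be predicted from the reports. Imagine that the first $n$ users all privatize the constant reward $1$, and let $V_n$ be the log-likelihood ratio of their reports against fair coins. We show that $V_n$, computed with the $c_t$ scaled by a constant, takes the place of $nc^2$. No independence, stationarity or smoothness of the levels is assumed.

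- **Fixed budget setting.** After $T$ users, the error probability is governed by $\mathbb E\exp(-\Theta(V_T/H))$. Theorem 3.2 gives the upper bound and Theorem 3.3 a minimax lower bound.
- **Fixed confidence setting.** The sample complexity is governed by the time at which $V_n$ reaches order $H\log(1/\delta)$ (Theorems 4.1 and 4.2). Here the lower bound holds on every Bernoulli instance. With levels larger by a constant factor, our algorithm is as fast as any correct learner (Theorem 4.3).

The algorithm also works with no model of the levels. It then competes with every partition of time into intervals. Each interval costs $O(\log n)$ units of evidence, and this cost is not multiplied by $H$.

Section 2 reviews earlier work and defines the model. Section 3 gives the algorithm and the lower bound for a fixed budget, and Section 4 does the same for fixed confidence. Section 5 concludes. All proofs are in the appendix.

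## 2 Preliminaries

### 2.1 Related Work

**Pure Exploration.** Thresholding bandits were studied by Chen et al. (2014) and Locatelli et al. (2016). Our sampling rule follows the APT principle of the latter: pull the arm about which there is least evidence. We measure evidence by betting, as in Waudby-Smith and Ramdas (2024). Abbasi-Yadkori et al. (2018) show that in best arm identification, robustness to arbitrary non-stationary rewards has a price. Our non-stationarity is more structured, since one hidden factor multiplies all gaps.

**Privacy in Bandits.** Gajane et al. (2018), Ren et al. (2020), Azize et al. (2024) and Barbara et al. (2025) study local privacy with a mechanism known to the learner. Waudby-Smith et al. (2023) build confidence sequences from randomized response with time-varying but known levels. Work on personalized privacy also typically gives the levels to the analyst (Jorgensen et al., 2015; Cyffers and Ziani, 2026). Ghosh and Roth (2011) pointed out that a privacy preference can itself be sensitive. We know of no earlier analysis of thresholding bandits with undisclosed levels.

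**Unknown Reliability.** The closest statistical models come from crowdsourcing (Karger et al., 2014; Khetan and Oh, 2016), where the bias of an answer is the product of a worker's reliability and a task's signal. The contrast between the squared mean and the mean square of the reliability already appears there. In those models the learner knows which answers come from the same worker, and workers are independent and identically distributed. Our results cover every joint law. The control arm below is the analogue of a gold-standard question in crowdsourcing, or of a pilot symbol on a fading channel.

### 2.2 Thresholding Bandits

There are $K$ arms. Arm $i$ gives independent rewards in $[0,1]$ with mean $\mu_i$. We fix a threshold $\tau\in(0,1)$ and a tolerance $\zeta\in[0,1/2]$, and assume that each gap $\Delta_i=|\mu_i-\tau|+\zeta$ is positive.

**Fixed Budget.** The learner returns a set $\hat S$ after $T$ pulls. The loss $\mathcal L(T)$ is $1$ if $\hat S$ contains an arm with $\mu_i\le\tau-\zeta$ or omits an arm with $\mu_i>\tau+\zeta$. Otherwise it is $0$.

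**Fixed Confidence.** Here $\zeta=0$, and the learner chooses a stopping time $T$. It is *$\delta$-correct* if, on every instance with positive gaps, it stops with a wrong set with probability at most $\delta$. We allow $T=\infty$, since users may reveal nothing.

### 2.3 Differential Privacy with Hidden Levels

We write reports as signs. On input $r\in[0,1]$, the mechanism $PrivBern(\epsilon)$ of Ren et al. (2020) returns $Y\in\{-1,1\}$ with mean $\tanh(\epsilon/2)(2r-1)$.

**Definition 2.1.** User $t$ has a level $\epsilon_t\in[0,\infty]$, and $c_t=\tanh(\epsilon_t/2)$. The sequence $(c_t)_{t\ge1}$ has an arbitrary law $\Pi$. It is independent of the rewards and of the learner's randomization. In round $t$ the learner pulls $A_t\in\{0,1,\dots,K\}$ and sees only the output $Y_t$ of $PrivBern(\epsilon_t)$ on the reward. Arm $0$ is a *control arm* whose reward is always $1$.

Given the levels and the past, $Y_t$ therefore has mean $c_t(2\mu_{A_t}-1)$, where $\mu_0=1$. A pull of the control arm counts as a round.

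Each report has probability between $1/(1+e^{\epsilon_t})$ and $e^{\epsilon_t}/(1+e^{\epsilon_t})$. So the reward of user $t$ is $\epsilon_t$-locally private. Her level is protected too: any two (reward, level) pairs with levels at most $\bar\epsilon$ are $\bar\epsilon$-indistinguishable.

The control arm needs no treatment, because the device simply privatizes a constant. Without it the problem can be unidentifiable when $\tau\ne1/2$, since only the products $c_t(2\mu_i-1)$ affect the reports.

Our lower bounds also cover learners who ask users to privatize some function $\varphi(r)\in[0,1]$ of the reward. For Bernoulli rewards such a report has mean $c_t(\alpha+\beta(2\mu_i-1))$ with $|\alpha|+|\beta|\le1$. It can be simulated by mixing a signed control pull, a signed ordinary pull and a fair coin.

### 2.4 Preliminary Notation

Let
$$
H=\sum_{i=1}^K\Delta_i^{-2},\qquad 
\ell=\frac1H\sum_{i=1}^K\Delta_i^{-2}\log\Big(2\log_2\frac{64}{\Delta_i}\Big).
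$$
The term $\ell$ is doubly logarithmic in the gaps. Let $U$ be the uniform law on $\{-1,1\}^n$.

**Definition 2.2.** Let $a>0$ satisfy $ac_t\le1$ almost surely for all $t$. An *audit of strength $a$* is a sequence of signs $X_1,\dots,X_n$ that, given the levels, are independent with means $ac_t$. Write $P_a$ for its law. Its *evidence* is the random variable
$$
V_n(a)=\max\Big\{0,\ \log\frac{dP_a}{dU}(X_1,\dots,X_n)\Big\},\qquad X\sim P_a .
$$

For a constant level, $V_n(a)$ grows at a rate between $a^2c^2/2$ and $a^2c^2$ per user.

A *forecaster* chooses $w_t\in[0,1/2]$ as a function of the signs $X_1,\dots,X_{t-1}$. Its log-capital is
$$
W_n=\sum_{t\le n}\log(1+w_tX_t).
$$
We use two forecasters.

- The **Bayes forecaster** knows $\Pi$ and sets $w_t=\mathbb E_{P_{1/2}}[X_t\mid X_{<t}]$. On an audit of strength $1/2$, it has $\max\{0,W_n\}=V_n(1/2)$.
- The **switching forecaster** needs no knowledge of $\Pi$. It is a standard mixture over piecewise constant sequences (Willems, 1996; Herbster and Warmuth, 1998). Let $q(0)=1/2$ and $q(2^{-j})=1/(2j(j+1))$ for $j\ge1$. At time $t$, draw $\alpha_t$ afresh from $q$ with probability $1/t$, and otherwise keep $\alpha_t=\alpha_{t-1}$. Set
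$$
w_t=\frac{\mathbb E_\alpha\big[\alpha_t\prod_{u<t}(1+\alpha_uX_u)\big]}{\mathbb E_\alpha\big[\prod_{u<t}(1+\alpha_uX_u)\big]},
\qquad\text{so that}\qquad e^{W_n}=\mathbb E_\alpha\prod_{t\le n}(1+\alpha_tX_t).
$$

For a deterministic sequence of levels, define
$$
N_n=\max_{\mathcal P}\sum_{J\in\mathcal P}\Bigg[\frac{\big(\sum_{t\in J}c_t\big)^2}{24\,|J|}-2\log(6n)\Bigg],
$$
where $\mathcal P$ ranges over the partitions of $\{1,\dots,n\}$ into intervals.

## 3 Fixed Budget Case

### 3.1 Algorithm for the Fixed Budget Case

Algorithm 1 sends a random half of the users to the control arm. Their reports locate the unknown privatized threshold. They also feed the forecaster, whose output $w_t$ sets the weight of the next report.

For each arm $i$ and side $\sigma\in\{+1,-1\}$, the algorithm keeps a capital $C_i^\sigma$ that bets on arm $i$ lying on side $\sigma$ of the threshold. With $I_t$ and $Z_t^\sigma$ as defined in the algorithm,
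$$
C_i^\sigma(t)=\sum_{j\ge1}\frac1{j(j+1)}\prod_{u\le t:\,I_u=i}\big(1+2^{-j}w_uZ_u^\sigma\big).
$$
The index of an arm is the largest log-capital it has reached:
$$
B_i^\sigma(t)=\max_{0\le u\le t}\log C_i^\sigma(u),\qquad B_i(t)=\max\{B_i^+(t),B_i^-(t)\}.
$$

> **Algorithm 1** (fixed budget, hidden levels)
>
> **Input:** $\tau$, $\zeta$, a forecaster.
>
> For $t=1,\dots,T$:
> 1. Select $I_t\in\arg\min_{1\le i\le K}B_i(t-1)$, and compute $w_t$ from $X_1,\dots,X_{t-1}$.
> 2. Toss a fair coin.
> 3. On heads, pull arm $0$. Set $X_t=Y_t$ and $Z_t^\sigma=\big(\zeta-\sigma(\tau-\tfrac12)\big)Y_t$.
> 4. On tails, pull arm $I_t$. Let $X_t$ be a fresh fair sign, and set $Z_t^\sigma=\sigma Y_t/2$.
> 5. Update the capitals, and set $\hat S_t=\{i:B_i^+(t)\ge B_i^-(t)\}$.
>
> **Return** $\hat S_T$.

The next lemma says that whatever the forecaster gains, the arms gain as well.

**Lemma 3.1.** Fix any law of the levels, any forecaster and $L>0$. With probability at least $1-2Ke^{-L}$, both statements below hold at all times $t$.

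1. If $\min_iB_i(t)\ge L$, then $\hat S_t$ has loss zero.
2. If $W_t\ge64H(L+\ell)$, then $\min_iB_i(t)\ge L$.

A unit of $W$ earned while arm $i$ is selected gives that arm about $\Delta_i^2$ units of log-capital. The selection rule keeps all indices level, so the order in which informative users arrive does not matter. The proof is in Appendix A.

**Theorem 3.2.**

(a) For every law $\Pi$, Algorithm 1 with the Bayes forecaster satisfies
$$
\mathbb E[\mathcal L(T)]\le\sqrt{8Ke^{\ell}}\;\Big(\mathbb E\exp\Big(-\frac{V_T(1/2)}{64H}\Big)\Big)^{1/2}.
$$

(b) For every deterministic sequence of levels, Algorithm 1 with the switching forecaster satisfies
$$
\mathbb E[\mathcal L(T)]\le\sqrt{8Ke^{\ell}}\;\exp\Big(-\frac{N_T}{128H}\Big).
$$

The proof is in Appendix B. For a constant level, part (b) with a single interval gives an exponent of order $T/H_\epsilon$, as in Barbara et al. (2025), without knowledge of $\epsilon$. For an arbitrary sequence it gives the same exponent with $c$ replaced by the average of the $c_t$. Finer partitions improve on this when informative users arrive in groups.

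### 3.2 Lower Bound for the Fixed Budget Case

All our lower bounds concern Bernoulli rewards and $\zeta=0$. They assume $c_t\le1/8$, which holds whenever $\epsilon_t\le1/4$. The learner may know $\Pi$ and may use the control arm.

**Theorem 3.3.** Let $\Pi$ be any law with $c_t\le1/8$ for all $t$, and let $\tau_*=\min\{\tau,1-\tau\}$. Fix any learner with budget $T$.

(a) Let $H_0\ge\max\{8K,\,2/\tau_*^2\}$. On some instance with $H\le H_0$,
$$
\mathbb E[\mathcal L(T)]\ge\frac1{16}\Big(\mathbb E\exp\Big(-\frac{4V_T(8)}{H_0}\Big)\Big)^{2}.
$$

(b) Fix any gaps $\Delta_1,\dots,\Delta_K\in(0,\tau_*]$. If $\mathbb P(V_T(8)\le H/8-1)\ge1/2$, then $\mathbb E[\mathcal L(T)]\ge1/8$ on one of the instances with means $\mu_i=\tau\pm\Delta_i$.

The proof is in Appendix D. To compare the two theorems, suppose that $c_t\le1/16$, and let $\mathcal E^*$ be the minimax error over instances with $H\le H_0$. An audit of strength $1/2$ for the sequence $(16c_t)$ is an audit of strength $8$ for $(c_t)$. By Jensen's inequality, Algorithm 1 run on $(16c_t)$ then has error at most
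$$
\sqrt{8Ke^\ell}\,(16\,\mathcal E^*)^{1/1024}
$$
on every instance with $H\le H_0$. After this scaling, the error exponents agree up to a universal constant, whatever the law of the levels.

## 4 Fixed Confidence Case

### 4.1 Algorithm for the Fixed Confidence Case

The sampling rule of Algorithm 1 does not use the budget, so we only add a stopping rule.

> **Algorithm 2** (fixed confidence, hidden levels)
>
> **Input:** $\tau$, $\delta$, a forecaster.
>
> Run the rounds of Algorithm 1 with $\zeta=0$. Stop at the first time $T$ with $\min_iB_i(T)\ge\log(2K/\delta)$.
>
> **Return** $\hat S_T$.

**Theorem 4.1.** Algorithm 2 is $\delta$-correct for every law of the levels and every forecaster.

(a) With the Bayes forecaster, for every $n$,
$$
\mathbb P(T\le n)\ge\mathbb P\Big(V_n(1/2)\ge64H\big(\log\tfrac{2K}\delta+\ell\big)\Big)-\delta .
$$

(b) With the switching forecaster and any deterministic sequence of levels, $\mathbb P(T\le n)\ge1-2\delta$ whenever
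$$
N_n\ge65H\big(\log\tfrac{2K}\delta+\ell\big).
$$

The proof is in Appendix B. A wrong model of the levels can delay the algorithm, but cannot invalidate its guarantee. For a constant unknown level, part (b) recovers the bound $O(H_\epsilon\log(KH_\epsilon/\delta))$ of Barbara et al. (2025).

### 4.2 Lower Bound for the Fixed Confidence Case

**Theorem 4.2.** Let $\Pi$ be any law with $c_t\le1/8$ for all $t$, and consider any learner that is $\delta$-correct under $\Pi$. On every Bernoulli instance, for all $n$ and all $\eta>0$,
$$
\mathbb P(T\le n)\le\mathbb P\Big(V_n(8)>\eta H\log\tfrac1\delta\Big)+2\eta+\frac3{\log(1/\delta)}.
$$

The usual proof of such a bound writes a divergence as a sum over arms of pull counts times per-pull divergences (Kaufmann et al., 2016). That identity fails here, because a report from one arm carries information about the levels and so changes the value of reports from all other arms. We replace it by Lemma C.2, which shows that all arms draw on one shared budget of evidence. The proof of the theorem is in Appendix E.

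For a general $\Pi$, doubling the number of users need not double the evidence. The constants separating Theorems 4.1 and 4.2 can instead be absorbed into the levels.

**Theorem 4.3.** For each $\eta\in(0,1)$ there is $\delta_0(\eta)>0$ with the following property. Let $C=400/\sqrt\eta$, and let $\Pi$ be any law with $c_t\le1/C$ for all $t$. Fix a Bernoulli instance and $\delta\le\min\{\delta_0(\eta),\,e^{-\ell}/(2K)\}$.

Let $T$ be the stopping time of any learner that is $\delta$-correct under $\Pi$. Let $T'$ be that of Algorithm 2 when every $c_t$ is multiplied by $C$, using the Bayes forecaster for the scaled law. Then
$$
\mathbb P(T'\le n)\ge\mathbb P(T\le n)-3\eta\qquad\text{for all }n .
$$

The proof is in Appendix F. When the evidence grows linearly, the bounds take a familiar form.

**Corollary 4.4.** Fix a Bernoulli instance and let $\delta\to0$. In each part, suppose that $V_n(a)/n\to\kappa(a)>0$ in probability for the value of $a$ that appears.

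(a) Algorithm 2 with the Bayes forecaster has $T\le65H\log(1/\delta)/\kappa(1/2)$ with probability tending to $1$.

(b) If $c_t\le1/8$ for all $t$, then every $\delta$-correct learner has $T>H\log(1/\delta)/(16\kappa(8))$ with probability at least $3/4-o(1)$.

For stationary ergodic levels, the limit exists by the Shannon–McMillan–Breiman theorem. It equals $\log2$ minus the entropy rate of the audit, so this entropy deficit replaces $\tanh^2(\epsilon/2)$. For independent, identically distributed levels, $\kappa(a)$ is of order $a^2(\mathbb Ec_1)^2$, and the complexity is $H/(\mathbb Ec_1)^2$.

At $\tau=1/2$ the privatized threshold does not depend on the level, and the control arm might seem unnecessary. The next result shows that it can still be essential.

**Proposition 4.5.** Let $\tau=1/2$. Suppose users arrive in consecutive cohorts of size $m$. Independently, each cohort has $c_t=c$ with probability $p$, and $c_t=0$ otherwise. Assume $mc^2\ge16\log(e/p)$, and fix a Bernoulli instance with $\max_i\Delta_i\le1/(16c\sqrt m)$. As $\delta\to0$:

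(a) Algorithm 2 with the Bayes forecaster stops within $1040\,H\log(1/\delta)/(pc^2)$ rounds, with probability tending to $1$.

(b) Every $\delta$-correct learner that never pulls the control arm needs more than $H\log(1/\delta)/(2048\,p^2c^2)$ rounds, with probability at least $3/4-o(1)$.

The ratio is of order $1/p$. Both this proposition and Corollary 4.4 are proved in Appendix G.

## 5 Conclusion

When privacy levels are hidden, the worth of a stream of users for thresholding is the evidence they would give on a known reward. One sampling rule collects this amount in both settings, for every law of the levels. In the high privacy regime no learner does better, up to a constant scaling of the levels.

The results have several limits. The lower bounds assume $c_t\le1/8$ and reports produced by $PrivBern$; an unrestricted mechanism could simply announce the level. The upper and lower bounds use audits of different strengths, and for some laws the evidence is very sensitive to the strength. We therefore do not claim a constant-factor match in the number of users at identical levels. The fixed budget exponent is shown to be minimax optimal, and its optimality for each vector of gaps remains open. Finally, levels that depend on the user's own reward would need further assumptions to make the problem identifiable.

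# Appendix

## A Proof of Lemma 3.1

Condition on the whole sequence of levels. Given the past, $I_t$ and $w_t$ are fixed, and
$$
\mathbb E[X_t\mid\text{past}]=\frac{c_t}2,\qquad
\mathbb E[Z_t^\sigma\mid\text{past}]=\frac{c_t}2\big(\zeta+\sigma(\mu_{I_t}-\tau)\big).\tag{1}
$$
Also $|Z_t^\sigma|\le1$. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $e^L$ with probability at most $e^{-L}$.

**Wrong bets stay small.** By (1), $C_i^+$ is a supermartingale if $\mu_i\le\tau-\zeta$, and $C_i^-$ is one if $\mu_i>\tau+\zeta$. Outside an event of probability $Ke^{-L}$, none of these capitals ever reaches $e^L$. Then every arm with $B_i(t)\ge L$ is classified without loss. This proves the first statement.

**Right bets follow the forecaster.** Fix an arm $i$, and let $\sigma_i$ be the sign of $\mu_i-\tau$ (either sign if $\mu_i=\tau$). Let $\lambda_i=2^{-j_i}$ be the power of two in $(\Delta_i/32,\Delta_i/16]$, and put $\gamma_i=\lambda_i\Delta_i$. Since $\Delta_i\le3/2$,
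$$
\lambda_i\le\tfrac1{16},\qquad \tfrac{\Delta_i^2}{32}<\gamma_i<\tfrac14,\qquad \lambda_i^2\le\tfrac{\gamma_i}{16}.
$$
Define
$$
W_i(t)=\sum_{u\le t:\,I_u=i}\log(1+w_uX_u),\qquad
G_i(t)=\sum_{u\le t:\,I_u=i}\log(1+\lambda_iw_uZ_u^{\sigma_i}).
$$
We claim that $\exp(\gamma_iW_i(t)-G_i(t))$ is a supermartingale. Consider a round with $I_t=i$, and drop the indices.

On $[-1/2,1/2]$, the second derivative of $x\mapsto(1+x)^\gamma$ is at most $-\gamma\cdot\frac34\cdot\frac49=-\gamma/3$. Hence
$$
(1+wX)^\gamma\le1+D_1,\qquad D_1=\gamma wX-\gamma w^2/6 .
$$
Next, put $v=\lambda wZ$, so that $|v|\le\lambda w\le1/32$. Then
$$
(1+v)^{-1}=1+D_2,\qquad D_2=-v+\frac{v^2}{1+v}=-\frac v{1+v}.
$$
By (1), $\mathbb EZ=c\Delta/2$. Therefore
$$
\mathbb ED_1=\frac{\gamma wc}2-\frac{\gamma w^2}6,\qquad
\mathbb ED_2\le-\frac{\gamma wc}2+\frac{2\gamma w^2}{31},\qquad
|D_1D_2|\le\frac{13\gamma w}{12}\cdot\frac{2w}{31}.
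$$
The terms containing the hidden factor $c$ cancel. Since $\frac2{31}\cdot\frac{25}{12}<\frac16$, we get $\mathbb E[(1+D_1)(1+D_2)]\le1$, which proves the claim.

Outside a further event of probability $Ke^{-L}$, it follows that
$$
\gamma_iW_i(t)<G_i(t)+L\qquad\text{for all }i\text{ and }t.\tag{2}
$$

**Conclusion.** In each round only an arm of smallest index is updated. Its index cannot fall, and it rises by at most $\log(5/4)\le1/4$. By induction, $B_i(t)\le\min_kB_k(t)+1/4$ for all $i$ and $t$.

Suppose that $\min_kB_k(t)<L$. Keeping only the term $j=j_i$ in $C_i^{\sigma_i}$ gives
$$
G_i(t)\le B_i(t)+\log\big(j_i(j_i+1)\big)\le L+\tfrac14+2\log\log_2\tfrac{64}{\Delta_i}\le L+2\log\Big(2\log_2\tfrac{64}{\Delta_i}\Big).
$$
Combining this with (2) and summing over the arms,
$$
W_t=\sum_iW_i(t)<\sum_i\frac{32}{\Delta_i^2}\Big(2L+2\log\Big(2\log_2\tfrac{64}{\Delta_i}\Big)\Big)=64H(L+\ell).
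$$
This is the contrapositive of the second statement. ∎

## B Proof of Theorems 3.2 and 4.1

By (1), the sequence $(X_t)$ built by the algorithm is an audit of strength $1/2$. For the Bayes forecaster, $\max\{0,W_n\}$ therefore has the law of $V_n(1/2)$.

**The switching forecaster.** We show that for deterministic levels,
$$
\mathbb Ee^{-W_n}\le e^{-N_n}.\tag{3}
$$
Fix a partition into $S$ intervals, and let $\bar c_J$ be the average of $c_t$ over the interval $J$. If $\bar c_J\ge1/n$, let $\alpha_J$ be the power of two in $(\bar c_J/8,\bar c_J/4]$. Otherwise let $\alpha_J=0$.

Since $j(j+1)\le2^{j+1}$, we have $q(\alpha_J)\ge1/(32n)$. The prior redraws exactly at the left endpoints of the intervals with probability at least $n^{-S}$. Hence
$$
e^{W_n}\ge(32n^2)^{-S}\prod_J\prod_{t\in J}(1+\alpha_JX_t).
$$
For $\alpha\in[0,1/2]$,
$$
\mathbb E(1+\alpha X_t)^{-1}=\frac{1-\alpha c_t/2}{1-\alpha^2}\le\exp\Big(-\frac{\alpha c_t}2+\frac{4\alpha^2}3\Big).
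$$
On an interval with $\bar c_J\ge1/n$, these exponents sum to at most $-|J|\bar c_J^2/24$. On the other intervals they vanish, and there $\sum_J|J|\bar c_J^2\le1$. The $X_t$ are independent and $32e^{1/24}<36$, so
$$
\mathbb Ee^{-W_n}\le(6n)^{2S}\exp\Big(-\frac1{24}\sum_J|J|\bar c_J^2\Big).
$$
Optimizing over the partition gives (3).

**Fixed budget.** Let $\Psi=\mathbb E\exp(-\max\{0,W_T\}/(64H))$. Lemma 3.1 and Markov's inequality give
$$
\mathbb E[\mathcal L(T)]\le2Ke^{-L}+\mathbb P\big(W_T<64H(L+\ell)\big)\le2Ke^{-L}+e^{L+\ell}\Psi .
$$
The outer inequality is trivial for $L\le0$. Minimizing over $L\in\mathbb R$ gives the bound $\sqrt{8Ke^\ell\Psi}$, which is Theorem 3.2(a). Since $64H\ge1$, Jensen's inequality and (3) give $\Psi\le e^{-N_T/(64H)}$ for the switching forecaster. This is Theorem 3.2(b).

**Fixed confidence.** Apply Lemma 3.1 with $L=\log(2K/\delta)$ to the rounds continued forever. Its first statement gives $\delta$-correctness. Its second gives
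$$
\mathbb P(T\le n)\ge\mathbb P\big(W_n\ge64H(L+\ell)\big)-\delta,
$$
which is Theorem 4.1(a). By (3), the switching forecaster has $W_n\ge N_n-\log(1/\delta)$ with probability at least $1-\delta$. As $H\ge1$ when $\zeta=0$, Theorem 4.1(b) follows. ∎

## C Two Lemmas for the Lower Bounds

Fix a horizon $n$. A learner that stops earlier is made to pull arm $0$ until time $n$. Write
$$
b_j=2\mu_j-1\quad(0\le j\le K),\qquad b=2\tau-1 .
$$
We identify a function $g$ on $\{-1,1\}^n$ with its multilinear extension to $[-1,1]^n$. Thus $g(u)$ is the expectation of $g$ under the product law with means $u$.

**A representation of the reports.** Draw an audit $y\sim P_8$. Given $y$ and the past, let the report in round $t$ have mean $b_{A_t}y_t/8$. Averaging over $y$ given the levels recovers Definition 2.1.

We may run this construction with any law $Q$ in place of $P_8$. Let $Q_\mu$ be the resulting law of the learner's random seed and the reports $z=(z_1,\dots,z_n)$. If $g=dQ/dU$, then given the seed, the density of $z$ with respect to $U$ is
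$$
\mathbb E_{y\sim Q}\prod_{t\le n}\Big(1+\frac{b_{A_t}z_ty_t}8\Big)=g\Big(\frac{b_{A_1}z_1}8,\dots,\frac{b_{A_n}z_n}8\Big).\tag{4}
$$

**Truncation.** For $x\ge0$, let $p_x=\mathbb P(V_n(8)\le x)$. When $p_x>0$, let $Q$ be $P_8$ conditioned on $\{dP_8/dU\le e^x\}$. Then, for every instance $\mu$ and every event $D$ determined by the first $n$ rounds,
$$
g\le M:=e^x/p_x,\qquad p_xQ_\mu(D)\le\mathbb P_\mu(D)\le1-p_x+p_xQ_\mu(D).\tag{5}
$$

The first lemma is the known level-1 inequality for a biased product measure. We include the entropy proof of Impagliazzo et al. (2014).

**Lemma C.1.** Let $g:\{-1,1\}^n\to[0,M]$ be nonzero, and let $u\in[-\rho,\rho]^n$ with $\rho<1$. Then
$$
\sum_t\Big(\frac{\partial_tg(u)}{g(u)}\Big)^2\le\frac2{(1-\rho^2)^2}\log\frac M{g(u)} .
$$

*Proof.* Let $\pi$ be the product law with means $u$, and let $\nu=g\pi/g(u)$. Then $\mathrm{KL}(\nu\|\pi)\le\log(M/g(u))$. Under $\nu$, coordinate $t$ has mean $u_t+(1-u_t^2)\partial_tg(u)/g(u)$. Since $\pi$ is a product law, $\mathrm{KL}(\nu\|\pi)$ is at least the sum of the divergences of the marginals. By Pinsker's inequality, each of these is at least half the squared difference of the means. ∎

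**Lemma C.2.** Let $Q$ have density $g\le M$ with respect to $U$. Let $\mu^{(i)}$ be the instance $\mu$ with $\mu_i$ replaced by $\tau$. For every learner,
$$
\sum_{i=1}^K\frac{\mathrm{KL}\big(Q_\mu\,\|\,Q_{\mu^{(i)}}\big)}{\Delta_i^2}\le\log M .
$$

*Proof.* After conditioning on the seed, we may assume that $A_t$ is a function of $z_{<t}$. For each arm we split the signal into two parts and reveal one part in advance. The split depends on the arm, but the joint law of the sum of the parts and the reports does not.

**A reference measure for arm $i$.** Put $\theta=b_i-b$, so that $|\theta|=2\Delta_i\le2$. Under $\mathsf R_i$, let $\xi,\xi'$ be independent and uniform on $\{-1,1\}^n$. Generate signs $z_1,\dots,z_n$ in order, with conditional means
$$
m_t=\begin{cases}b_{A_t}\xi_t/3&\text{if }A_t\ne i,\\ (b\,\xi_t+\theta\,\xi'_t)/3&\text{if }A_t=i.\end{cases}
$$
The joint mass function is $8^{-n}\prod_t(1+z_tm_t)$. So $z$ is uniform, and given $z$ the pairs $(\xi_t,\xi_t')$ are independent.

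Let $v=\frac38(\xi+\xi')$. Then $\mathbb E[v_t\mid z]=b_{A_t}z_t/8$. The mean $\mathbb E[\frac38\xi_t\mid z]$ is the same, except that $b$ replaces $b_i$ when $A_t=i$. By multilinearity and (4):

- under $g(v)\,\mathsf R_i$, the reports have law $Q_\mu$;
- under $g(\frac38\xi)\,\mathsf R_i$, they have law $Q_{\mu^{(i)}}$.

**The chain rule.** All expectations in this step are under $\mathsf R_i$. Let $\mathcal G_t$ be generated by all of $\xi$ and by $z_{\le t}$. Given $\mathcal G_t$, the signs $\xi_u'$ are independent. Their means are $d_u$ for $u\le t$ and $0$ for $u>t$, where
$$
d_u=\mathbb 1\{A_u=i\}\,\frac{\theta z_u}{3+b\,\xi_uz_u}.
$$
Put $v^{(t)}=\mathbb E[v\mid\mathcal G_t]$. Multilinearity gives, for every $u$,
$$
L_t:=\mathbb E[g(v)\mid\mathcal G_t]=g(v^{(t)}),\qquad
\mathbb E[\partial_ug(v)\mid\mathcal G_t]=\partial_ug(v^{(t)}).\tag{6}
$$
In particular $L_0=g(\frac38\xi)$. Each $L_t$ is positive, because $g$ is positive on the open cube. Data processing, the martingale property and $\log s\le s-1$ give
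$$
\mathrm{KL}(Q_\mu\|Q_{\mu^{(i)}})\le\mathbb E\Big[L_n\log\frac{L_n}{L_0}\Big]
=\sum_t\mathbb E\Big[L_t\log\frac{L_t}{L_{t-1}}\Big]
\le\sum_t\mathbb E\frac{(L_t-L_{t-1})^2}{L_{t-1}} .
$$
Here $L_t-L_{t-1}=\frac38d_t\,\partial_tg(v^{(t-1)})$. Given $\mathcal G_{t-1}$ and $A_t=i$, the sign $z_t$ has mean $b\xi_t/3$. Hence
$$
\mathbb E[d_t^2\mid\mathcal G_{t-1}]=\mathbb 1\{A_t=i\}\frac{\theta^2}{9-b^2}\le\mathbb 1\{A_t=i\}\frac{\Delta_i^2}2 .
$$
The map $(r,s)\mapsto r^2/s$ is convex for $s>0$, and $A_t$ is $\mathcal G_{t-1}$-measurable. By (6) and Jensen's inequality,
$$
\frac{\mathrm{KL}(Q_\mu\|Q_{\mu^{(i)}})}{\Delta_i^2}\le\frac9{128}\sum_t\mathbb E_{\mathsf R_i}\Big[\mathbb 1\{A_t=i\}\frac{(\partial_tg(v))^2}{g(v)}\Big].\tag{7}
$$

**Summing over the arms.** Given $v$ and $z_{<t}$, each of $\xi_t$ and $\xi'_t$ has mean $(\xi_t+\xi_t')/2$. So $z_t$ has conditional mean $b_{A_t}(\xi_t+\xi_t')/6$, whether or not $A_t=i$. The law of $(v,z)$ under $\mathsf R_i$ therefore does not depend on $i$.

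We can thus add the inequalities (7) under one expectation, where the indicators sum to at most $1$. Lemma C.1 with $\rho=3/4$ bounds the total by
$$
\frac9{128}\cdot\frac{512}{49}\;\mathbb E\Big[g(v)\log\frac M{g(v)}\Big]\le\log M .
$$
The last step uses $\mathbb Eg(v)=1$ and $\mathbb E[g(v)\log g(v)]\ge0$. ∎

## D Proof of Theorem 3.3

Take $n=T$.

**Part (a): two instances.** Let $\Delta=\sqrt{2/H_0}\le\tau_*$. For $\sigma=\pm1$, give arm $1$ the mean $\tau+\sigma\Delta$. Put the other means at the endpoint of $[0,1]$ farthest from $\tau$. Both instances have $H\le H_0/2+4K\le H_0$. Fix $x\ge0$ with $p_x>0$, and take $Q,g,M$ from (5).

**Removing the adaptivity.** Given $y\sim Q$, draw independent pairs of signs $(\xi_t,\omega_t)$ with mass function
$$
\tfrac14\big(1+y_t(\xi_t/4+\sigma\Delta\omega_t/2)\big).
$$
This table suffices to simulate the learner without knowing $\sigma$.

- For a pull of arm $j\ne1$, report $\operatorname{sgn}(b_j)\xi_t$ with probability $|b_j|/2$.
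- For a pull of arm $1$, report $\operatorname{sgn}(b)\xi_t$ with probability $|b|/2$, and $\omega_t$ with probability $1/2$.
- In all remaining cases, report a fair sign.

Each report has mean $b_{A_t}y_t/8$, as required. With respect to the uniform law, the table has density $g_\sigma=g(\xi/4+\sigma\Delta\omega/2)$.

**The two tables overlap.** This step is a form of reverse hypercontractivity (Borell, 1982); see Liu et al. (2020) for its use in converse bounds. Fix $u=\xi/4$, and for $0\le h\le\Delta/2$ let
$$
\psi(h)=\mathbb E_{\omega\sim U}\log g(u+h\omega).
$$
With the other coordinates fixed, let $s_\pm$ be the values of $g(u+h\omega)$ at $\omega_t=\pm1$. The derivative $\partial_tg$ does not depend on $\omega_t$, so
$$
\mathbb E_{\omega_t}\Big[\omega_t\frac{\partial_tg}g\Big]=-\frac{h(\partial_tg)^2}{s_+s_-}\ge-h\,\mathbb E_{\omega_t}\Big[\Big(\frac{\partial_tg}g\Big)^2\Big].
$$
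Sum over $t$ and apply Lemma C.1 with $\rho=1/2$. This gives $-\psi'(h)\le4h(\log M-\psi(h))$. By Grönwall's inequality,
$$
\log M-\psi(\Delta/2)\le e^{\Delta^2/2}\log\frac M{g(u)}\le(1+\Delta^2)\log\frac M{g(u)} .
$$
Two applications of Jensen's inequality, with uniform $\xi$ and $\omega$, now give
$$
\mathbb E\sqrt{g_+g_-}\ge\mathbb E_\xi\,e^{\psi(\Delta/2)}\ge M^{-\Delta^2}\,\mathbb E_\xi\,g(\xi/4)^{1+\Delta^2}\ge M^{-\Delta^2}.
$$

**Conclusion.** By the Cauchy–Schwarz inequality, $\mathbb E\min\{g_+,g_-\}\ge\frac12M^{-2\Delta^2}$. So under $Q$ the learner errs with probability at least $\frac14M^{-2\Delta^2}$ on one of the two instances. By (5) and $2\Delta^2\le1$, the larger of its two true error probabilities is at least
$$
\tfrac14\big(p_xe^{-\Delta^2x}\big)^2 .
$$
This holds for every $x\ge0$. Finally,
$$
\mathbb Ee^{-2\Delta^2V_T(8)}=\int_0^\infty2\Delta^2e^{-2\Delta^2x}p_x\,dx\le2\sup_{x\ge0}p_xe^{-\Delta^2x}.
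$$
Since $2\Delta^2=4/H_0$, part (a) follows.

**Part (b).** Take $x=H/8-1$ in (5), so that $\log M\le H/8$. Average Lemma C.2 over the $2^K$ sign patterns. For some arm $i$, the average of $\mathrm{KL}(Q_\mu\|Q_{\mu^{(i)}})$ is at most $1/8$.

Pair the patterns that differ only at $i$. The two members of a pair share the same $\mu^{(i)}$, and for some pair their divergences sum to at most $1/4$. By Pinsker's inequality and the triangle inequality, their laws are within total variation distance $1/2$. The learner therefore errs with $Q$-probability at least $1/4$ on one of them. As $p_x\ge1/2$, (5) completes the proof. ∎

## E Proof of Theorem 4.2

Let $x=\eta H\log(1/\delta)$ and $p=p_x$. The claim is trivial if $p=0$, so take $Q$ from (5). Let $D$ be the event that the learner stops by time $n$ and returns the correct set for $\mu$. Put $q=Q_\mu(D)$. By $\delta$-correctness and (5),
$$
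\mathbb P_\mu(T\le n)\le\delta+(1-p)+pq.\tag{8}
$$

If $\mu_i$ is moved across the threshold, $D$ becomes an error. By (5), its $Q$-probability is then at most $\delta/p$. This probability is continuous in $\mu_i$ by (4), so $Q_{\mu^{(i)}}(D)\le\delta/p$. Data processing gives
$$
\mathrm{KL}(Q_\mu\|Q_{\mu^{(i)}})\ge q\log(p/\delta)-\log2\qquad\text{for every }i .
$$
By Lemma C.2,
$$
H\big(q\log(p/\delta)-\log2\big)\le x+\log(1/p).
$$

If $p\ge\sqrt\delta$, then $\log(p/\delta)\ge\frac12\log(1/\delta)$. Using $H\ge1$ and $p\log(1/p)\le1/e$, we get
$$
pq\log(1/\delta)\le2x/H+2\log2+2/e .
$$
If $p<\sqrt\delta$, the same bound holds because $\sqrt\delta\log(1/\delta)\le2/e$.

Since $\delta\log(1/\delta)\le1/e$ and $2\log2+3/e<3$, we conclude that
$$
\delta+pq\le2\eta+\frac3{\log(1/\delta)}.
$$
Substituting this in (8) proves the theorem. ∎

## F Proof of Theorem 4.3

**Stronger audits give more evidence.** Let $k\ge1$ and $x>0$, and suppose that the audit of strength $ka$ is defined. We claim that
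$$
\mathbb P\big(V_n(ka)>k^2x/4\big)\ge\mathbb P\big(V_n(a)>x\big)-2e^{-x/4}.\tag{9}
$$
Let $f$ be the indicator of $\{dP_a/dU>e^x\}$, so that $\mathbb E_Uf\le e^{-x}$. Using the multilinear extension, put $h(y)=f(y/k)\in[0,1]$. Then
$$
\mathbb E_{P_{ka}}h=\mathbb E_{P_a}f=\mathbb P(V_n(a)>x).
$$
So the set $F=\{h\ge e^{-x/4}\}$ satisfies $P_{ka}(F)\ge\mathbb P(V_n(a)>x)-e^{-x/4}$.

The hypercontractive inequality of Bonami (1970) states that $\|h\|_{1+k^2}\le\|f\|_2$, with norms taken under $U$. Markov's inequality then gives $U(F)\le e^{-(1+k^2)x/4}$. The part of $F$ on which $dP_{ka}/dU\le e^{k^2x/4}$ therefore has $P_{ka}$-probability at most $e^{-x/4}$. This proves (9).

**Conclusion.** Take $a=8$, $k=C/16=25/\sqrt\eta$ and $x=\eta H\log(1/\delta)$. An audit of strength $1/2$ for $(Cc_t)$ is an audit of strength $8k$ for $(c_t)$. The assumption on $\delta$ gives
$$
64H\big(\log\tfrac{2K}\delta+\ell\big)\le128H\log\tfrac1\delta\le k^2x/4 .
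$$
Apply Theorem 4.1(a), then (9), then Theorem 4.2. Since $H\ge1$,
$$
\mathbb P(T'\le n)\ge\mathbb P(T\le n)-2\eta-\frac3{\log(1/\delta)}-2\delta^{\eta/4}-\delta .
$$
Choose $\delta_0(\eta)$ so that the last three terms together subtract at most $\eta$ for all $\delta\le\delta_0(\eta)$. ∎

## G Proof of Corollary 4.4 and Proposition 4.5

**Corollary 4.4.** For part (a), apply Theorem 4.1(a) with $n=\lfloor65H\log(1/\delta)/\kappa(1/2)\rfloor$. For part (b), apply Theorem 4.2 with $\eta=1/8$ and $n=\lfloor H\log(1/\delta)/(16\kappa(8))\rfloor$. The probability involving $V_n$ tends to $1$ in the first case and to $0$ in the second.

**The evidence rate of the cohort model.** Let $P^{\mathrm{coh}}_a$ be the law of an audit of one cohort. By the law of large numbers, $\kappa(a)=\mathrm{KL}(P_a^{\mathrm{coh}}\|U)/m$.

This divergence equals the average divergence given the cohort's state, minus the mutual information between the state and the audit. That mutual information is at most the entropy of the state, which is at most $p\log(e/p)$. In the other direction, the divergence is at most the $\chi^2$-divergence. Hence
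$$
\frac{pa^2c^2}2-\frac{p\log(e/p)}m\;\le\;\kappa(a)\;\le\;\frac{p^2\big((1+a^2c^2)^m-1\big)}m.\tag{10}
$$

**Proposition 4.5(a).** By (10) and $mc^2\ge16\log(e/p)$, we have $\kappa(1/2)\ge pc^2/16$. Now apply Corollary 4.4(a).

**Proposition 4.5(b).** Let $\beta=1/(8c\sqrt m)$, so that $|b_i|\le\beta\le1$ for $1\le i\le K$. A learner that never pulls arm $0$ sees the same reports if every $c_t$ is multiplied by $\beta$ and every $b_i$ is divided by $\beta$.

Each Bernoulli instance of this rescaled problem corresponds to one of the original problem with the same answer. So the learner is $\delta$-correct for the rescaled problem. That problem has factors $\beta c_t\le1/8$ and complexity $\beta^2H$. Its audit of strength $8$ has evidence rate $\kappa(8\beta)$.

Since $(8\beta c)^2m=1$, (10) gives
$$
\kappa(8\beta)\le2p^2/m=128\,p^2\beta^2c^2 .
$$
By Corollary 4.4(b), with probability at least $3/4-o(1)$,
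$$
T>\frac{\beta^2H\log(1/\delta)}{16\cdot128\,p^2\beta^2c^2}=\frac{H\log(1/\delta)}{2048\,p^2c^2}.\qquad∎
$$
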